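# A Characterization of the Allaz–Vila Limit in Multi-round Spot-Forward Games with Identical Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allaz and Vila showed that, under linear demand, repeated forward trading drives the Cournot price to marginal cost. Each round of such a market is a multi-leader game constrained by the equilibria of the later rounds, and under nonlinear demand the leaders' problems need not be convex. We consider $N\ge2$ leaders with the same constant marginal cost who may sell, but not buy back, in each of $T$ rounds. They face the demand $g-d(p)$ at the price–cost margin $p$. We show that a pure subgame-perfect equilibrium exists for every $T$ and every increasing homeomorphism $d$.

Our main result determines the functions $d$ of at most polynomial growth for which all pure equilibrium margins tend to zero as $T\to\infty$, at every load $g>0$. They are the positive mixtures $\int p^\beta\,d\mu(\beta)$ for which $\sum_k\int((N-1)\beta)^k\,d\mu$ diverges. Thus a smooth $d$ must be a polynomial with nonnegative coefficients, and a Lipschitz $d$ must be linear. For every other $d$ of polynomial growth, at all large loads, some equilibrium margin stays bounded away from zero for any number of rounds.

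In a duopoly whose demand is analytic at marginal cost, with negative slope and positive second derivative there, the limit fails at every load and in every pure equilibrium. We also prove existence on congested networks, for trades unrestricted in sign, by correcting the potential of the shared-constraint approach.

## 1 Introduction

This paper studies markets that clear repeatedly before delivery, as power markets do. A firm that sells in an early clearing is a leader with respect to the later ones, and it competes with other such leaders. Each clearing is therefore an equilibrium problem with equilibrium constraints, and its constraints are problems of the same kind.

Kulkarni and Shanbhag [10] took such sequences of clearings as the motivation for an existence theory. They observed that the leaders' objectives in spot-forward games admit a potential, and that optimizing it over a shared constraint gives an equilibrium of a modified game. They proposed this as a route to the conventional game, in which a deviating leader anticipates the change in later play.

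That anticipation is the source of the best-known conclusion about these markets. Allaz and Vila [1] proved that, with linear demand, the price tends to marginal cost as rounds are added. Breitmoser [5] found a family of convex demands for which it does not. We know of no result that describes the demands for which the limit holds, or that gives existence for general demand and any number of rounds.

We address both questions for identical leaders with constant marginal cost and deterministic demand. All equilibria are pure and subgame perfect. The results are these.

1. *Existence.* In a single market with nonnegative sales, an equilibrium exists for any number of rounds, with no smoothness or curvature condition on demand (Theorem 3.1). On a network with trades unrestricted in sign, an equilibrium is obtained by maximizing a corrected potential in each round (Theorem 3.2).

2. *The competitive limit.* For a single market with nonnegative sales and demand of at most polynomial growth, we give a necessary and sufficient condition for all equilibria to become competitive at every load (Theorem 4.1). The condition is very restrictive. For piecewise linear demand, one kink above marginal cost violates it, however slight the kink and in whichever direction it bends.

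3. *A fixed load.* Suppose demand is analytic, with negative slope, at marginal cost. With three or more leaders the limit holds at small loads. With two leaders and a positive second derivative of demand, it fails at every load and in every equilibrium (Theorem 5.1).

The main difficulty is the necessity part of Theorem 4.1. First-order conditions cannot be presumed, because the equilibrium price may jump as a function of the unsold load. A jump creates several equilibria one round earlier. We show that, by choosing among these, one can produce further jumps at ever higher prices. If the competitive limit held, the loads at which they occur would grow faster than polynomial demand permits. So there are no jumps. This forces demand to be infinitely differentiable and to satisfy infinitely many sign conditions, and Bernstein's theorem then identifies it.

Section 2 gives the model and background, and Section 3 proves existence. Section 4 contains the characterization, Section 5 treats analytic demand, and Section 6 concludes.

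## 2 Multi-round spot-forward games: formulation and background

We define the game in Section 2.1, review related work in Section 2.2, and collect some tools in Section 2.3.

### 2.1 Conventional formulation

There are $N\ge2$ leaders with a common constant marginal cost. We put $n=N-1$ and call price minus cost the *margin*. The followers are price-taking consumers and fringe producers. At margin $p$ they buy the net amount $g-d(p)$, where
$$d:\mathbb R\to\mathbb R\ \text{ is continuous, strictly increasing and onto, and }\ d(0)=0 .$$
The *load* $g$ is the leaders' competitive output. Changing it shifts demand by a price-inelastic amount.

There are $T$ rounds, the last being the spot market. In each round the leaders simultaneously choose nonnegative sales, which are then observed. By absence of arbitrage, a forward sale is made at the spot margin that will result from the subsequent play.

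Earlier sales are sunk and reduce the remaining load. A leader therefore maximizes the spot margin times its current and future sales. An outcome is a pair $(p,s)$, where $p$ is the margin and $s_i$ is the total amount that leader $i$ still sells.

**Definition 2.1 (Equilibrium outcomes).** Let $\mathcal O_0(g)=\{(d^{-1}(g),0)\}$. A pair $(p,s)$ belongs to $\mathcal O_{t+1}(g)$ if there is $x\in\mathbb R^N_+$ such that

- $(p,s-x)\in\mathcal O_t\big(g-\sum_jx_j\big)$, and
- for every $i$ and $\xi\ge0$, some $(q,\sigma)\in\mathcal O_t\big(g-\sum_{j\ne i}x_j-\xi\big)$ satisfies $q(\xi+\sigma_i)\le ps_i$.

Theorem 3.1 shows that all these sets are nonempty. By the one-shot deviation principle, $\mathcal O_T(g)$ is then the set of pure subgame-perfect outcomes of the $T$-round game. Strategies may depend on the whole history. Every outcome satisfies $g=d(p)+\sum_is_i$. It is *symmetric* if all the $s_i$ are equal.

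**Definition 2.2 (Competitive limit).** The function $d$ has the *competitive limit* if, for every $g>0$,
$$\lim_{T\to\infty}\ \sup\{p:(p,s)\in\mathcal O_T(g)\}=0 .$$

### 2.2 Examples and earlier work

**Spot-forward markets.** For $N=2$ and $d(p)=p$, the margin is $g/(2T+1)$, as found in [1]. Su [15] proved existence with one forward round, linear demand and unequal costs. Capacity limits can destroy existence or the benefits of forward trading [6, 13]. Ferreira [7] obtained noncompetitive equilibria with infinitely many rounds, whereas our horizon is always finite. The closest work is [5], which finds limits strictly between the Cournot and competitive outcomes for a family of convex demands, and also for increasing marginal costs.

**Hierarchical Cournot games.** Hinnosaar [8] studies games in which each player moves once. He inverts the aggregate reactions and obtains a recursion, which is valid under a regularity condition. We use the same inversion in Lemma 2.2, but in Section 4 regularity is a conclusion. For a single round, existence with identical firms and arbitrary demand is due to McManus [12] and to Roberts and Sonnenschein [14].

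**Potential methods.** The quasi-potential theorem of Kulkarni and Shanbhag [9] applies to the conventional formulation when the follower-dependent term is the same in every objective. Here that term is $ps_i$, which differs between leaders. Objectives maximized by a symmetric one-round Cournot industry appear in Bergstrom and Varian [4] and, for several products, in Armstrong and Vickers [2]. For potential games in general, see [11].

### 2.3 Preliminaries

We write $\theta=p\,\frac{d}{dp}$, and $\theta^+$ for the same operator with the right derivative.

**Lemma 2.1.**

(i) If $g\le0$, then $\mathcal O_t(g)=\{(d^{-1}(g),0)\}$.

(ii) If $g>0$, every outcome has $p>0$, and the remaining load stays positive.

(iii) If $t\ge1$, $(p,s)\in\mathcal O_t(g)$ and $0\le q\le p$, then $p\,(g-d(p))\ge q\,(d(p)-d(q))$.

*Proof.* We prove (i) and (ii) by induction on $t$. If $g\le0$, a positive sale makes a loss and a zero sale does not. This gives (i).

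Suppose $g>0$ and the first round leaves a load $g'\le0$. Some leader has $x_i>0$. Selling slightly less reduces its loss if $g'<0$, and gives it a positive profit if $g'=0$. Hence $g'>0$ in equilibrium, and (ii) follows.

For (iii), let $x_1$ be leader 1's spot sale. That leader could lower the margin to $q$, so
$$q\,(x_1+d(p)-d(q))\le px_1\le p\,(g-d(p)).\qquad\blacksquare$$

**Lemma 2.2 (First-order conditions).** Let $\rho,\bar g\in(0,\infty]$, and let $G=d+NS$ be an increasing homeomorphism of $(0,\rho)$ onto $(0,\bar g)$. Suppose that $\mathcal O_t(G(p))=\{(p,S(p)\mathbf 1)\}$ for $0<p<\rho$, and put $\ell=d+nS$. If $0<g<\bar g$ and $(p,s)\in\mathcal O_{t+1}(g)$, then $0<p<\rho$, and for every $i$:

(i) $s_i=\max\{S(p),\theta\ell(p)\}$ if $\ell$ is differentiable at $p$;

(ii) $s_i=S(p)$ if $\theta^+\ell(p)$ exists and is at most $S(p)$.

*Proof.* The load left after the first round lies in $(0,\bar g)$. Hence $0<p<\rho$ and $s_i=S(p)+x_i$.

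Put $a=g-\sum_{j\ne i}x_j$. Leader $i$ can induce any margin $q\in(0,p)$ and, if $x_i>0$, any $q$ slightly above $p$. It then earns $q(a-\ell(q))$, and $a-\ell(p)=s_i$. Thus $s_i\ge\theta\ell(p)$ in case (i). In both cases, $x_i>0$ implies $s_i\le\theta^+\ell(p)$. The claims follow. ∎

We also use **Bernstein's theorem** [16, Chapter IV]. If $\phi\in C^\infty(\mathbb R)$ and $\phi^{(k)}\ge0$ for all $k\ge0$, then $\phi(\tau)=\int e^{\beta\tau}\,d\mu(\beta)$ on $\mathbb R$ for a finite positive measure $\mu$ on $[0,\infty)$. This form follows from the usual one, applied on each half-line $(-\infty,b]$, and the uniqueness of Laplace transforms.

## 3 Existence statements for any number of rounds

Section 3.1 treats a single market and supplies the construction used in Section 4. Section 3.2 treats networks and is not needed afterwards.

### 3.1 Existence in a single market

Call $(g,p)\in\mathbb R_+^2$ a *$t$-point* if $\mathcal O_t(g)$ contains a symmetric outcome with margin $p$. At such a point $d(p)\le g$, and $p>0$ exactly when $g>0$.

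**Definition 3.1 (Rule).** A *$t$-rule* is a nondecreasing, right-continuous, unbounded function $P:\mathbb R_+\to\mathbb R_+$ such that the closure $\Gamma_P$ of its graph consists of $t$-points.

The set $\Gamma_P$ consists of the points $(g,P(g))$ and, for $g>0$, the points $(g,P(g-))$. It is totally ordered componentwise. The only $0$-rule is $d^{-1}$.

Fix a $t$-rule $P$, and suppose that one round earlier a leader's rivals leave it the load $a$. If it sells $a-h$ and play continues at $z=(h,p)\in\Gamma_P$, then $N$ times its payoff is
$$J(a,z)=p\,\big(Na-nh-d(p)\big).$$
Let $Z_P$ be the set of pairs $w=(a,z)$, with $z=(h,p)\in\Gamma_P$ and $h\le a$, such that
$$J(a,z)\ge J(a,z')\qquad\text{for all } z'=(h',p')\in\Gamma_P\text{ with }h'<a. \tag{1}$$
For $a>0$, continuity extends (1) to $z'=(a,P(a-))$. Define
$$\gamma(w)=Na-nh,\qquad \pi(w)=p .$$
Then $h\le a\le\gamma(w)\le Na$.

A *successor* of $P$ is a $(t+1)$-rule $P'$ such that every point of $\Gamma_{P'}$ equals $(\gamma(w),\pi(w))$ for some $w\in Z_P$.

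The next lemma rests on the observation of [12, 14] that the relevant map can jump in only one direction. We need a version that can be iterated and that lets us choose among equilibria.

**Lemma 3.1.** Let $P$ be a $t$-rule.

(i) For every $w\in Z_P$, the pair $(\gamma(w),\pi(w))$ is a $(t+1)$-point.

(ii) $Z_P$ is closed, is totally ordered componentwise, and has a point over each $a\ge0$. Moreover $\pi\to\infty$ as $a\to\infty$.

(iii) For every $w_0\in Z_P$ there is a successor $P'$, said to pass *through* $w_0$, such that
$$P'(g)\le\pi(w_0)\quad\text{if } g<\gamma(w_0), \tag{2}$$
$$P'(g)\ge\pi(w)\quad\text{if } w\in Z_P,\ w\le w_0\text{ and } g\ge\gamma(w). \tag{3}$$

*Proof.* (i) Starting from the load $\gamma(w)$, let each leader sell $a-h$ and continue at $z$. Each leader's rivals leave it the load $a$, and $J(a,z)\ge0$. Answer a deviation to a load $h'\in[0,a)$ by $(h',P(h'))$, and a deviation to the load $a$ by $(a,P(a-))$. Neither is profitable, by (1). A deviation to a negative load makes a loss.

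(ii) Closedness follows from (1). Maximizing $J(a,\cdot)$ over the compact set $\Gamma_P\cap\{h\le a\}$ gives a point over $a$.

Suppose $(a,z),(a',z')\in Z_P$ with $a<a'$ and $z'<z$. Then $h\le a<a'$, and either $h'<a$ or $z'=(a,P(a-))$. So
$$J(a,z)\ge J(a,z'),\qquad J(a',z')\ge J(a',z).$$
Adding gives $(a'-a)(p'-p)\ge0$. Hence $p'=p$ and $h'<h$. But then $p>0$ and $J(a,z')>J(a,z)$, a contradiction. Thus $Z_P$ is totally ordered.

If $\pi\le y$ on $Z_P$, then $J\le Nya$ there. For large $a$ this contradicts (1) at any fixed $z'$ with $p'>y$.

(iii) We first prove an intermediate value property. If $w\le w'$ in $Z_P$ and $\gamma(w)\le g\le\gamma(w')$, then $\gamma$ takes the value $g$ on the order interval $[w,w']$.

Let $w''$ be the greatest point of $[w,w']$ with $\gamma\le g$, and suppose $\gamma(w'')<g$. Over a fixed $a$, the function $\gamma$ is nonincreasing. So every point of $(w'',w']$ lies over a larger $a$ than $w''$ does. By (ii), $w''$ is a limit of such points. Some of them therefore have $\gamma<g$, a contradiction.

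For $g\ge\gamma(w_0)$, let $w(g)$ be the least $w\ge w_0$ with $\gamma(w)=g$. For $0\le g\le\gamma(w_0)$, let it be the greatest $w\le w_0$ with $\gamma(w)=g$. These points exist because $a\le\gamma\le Na$. The intermediate value property shows that $w(\cdot)$ is increasing. It also shows that $w(g)\ge w$ whenever $w\le w_0$ and $g\ge\gamma(w)$.

Put $P'(g)=\pi(w(g+))$. The one-sided limits of $w(\cdot)$ at $g$ lie in $Z_P$ and have $\gamma=g$. By (i) and (ii), $P'$ is a successor, and it satisfies (2) and (3). ∎

**Theorem 3.1 (Existence of equilibria).** For every $T$ and $g$, the set $\mathcal O_T(g)$ contains a symmetric outcome.

*Proof.* For $g\ge0$, start from the $0$-rule and take successors $T$ times. For $g<0$, use Lemma 2.1(i). ∎

### 3.2 Existence on networks via a corrected potential

In this subsection only, there are $m$ nodes and the trades $x_i\in\mathbb R^m$ are unrestricted in sign. Let $W(Q)$ be the optimal welfare in the system operator's dispatch problem when the leaders inject $Q$, net of their common linear cost. We assume that $W:\mathbb R^m\to\mathbb R$ is concave and *coercive*, meaning that $W(Q)\to-\infty$ as $|Q|\to\infty$.

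The nodal margins may be any supergradient $p\in\partial W(Q)$. Congestion and nonunique prices are thus allowed. The state is the total $X$ already sold. Outcomes are defined as in Definition 2.1, with payoffs $p\cdot s_i$ and $\mathcal O_0(X)=\partial W(X)\times\{0\}$.

**Theorem 3.2 (Existence on networks).** Under these assumptions, a symmetric equilibrium outcome exists for every $T$ and every initial state.

*Proof.* We construct closed sets $\mathcal F_t$ of triples $(X,Q,p)$ and finite, concave, coercive functions $W_t$ with the following properties:

- every $X$ occurs in some triple;
- every triple satisfies $p\in\partial W(Q)\cap\partial W_t(X)$;
- every triple is a $t$-round outcome from $X$, with $s_i=(Q-X)/N$ for all $i$.

Start with $W_0=W$ and $\mathcal F_0=\{(X,X,p):p\in\partial W(X)\}$. Given $\mathcal F_t$, consider the problem
$$\text{maximize}\quad p\cdot(Q-X)+nW_t(X')\qquad\text{subject to}\quad (X',Q,p)\in\mathcal F_t. \tag{4}$$
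Let $-W_{t+1}(X)$ be its value, and let $\mathcal F_{t+1}$ consist of the triples $(X,Q,p)$ obtained from its maximizers.

We have $p\cdot(Q-X)\le W(Q)-W(X)$, and $\partial W$ is locally bounded. Hence the superlevel sets in (4) are bounded, locally uniformly in $X$. So maximizers exist and $\mathcal F_{t+1}$ is closed.

The function $W_{t+1}$ is a minimum of affine functions with gradients $p$. It is therefore concave, and $p\in\partial W_{t+1}(X)$ at a maximizer. For each direction $e\ne0$, coercivity of $W_t$ gives a triple in $\mathcal F_t$, far along that direction, with $p\cdot e<0$. Thus $W_{t+1}$ tends to $-\infty$ along every ray from the origin. Being concave, it is coercive.

Let $(X',Q,p)$ solve (4), and let each leader sell $(X'-X)/N$. Suppose one leader deviates so that the state becomes $X''$, and play continues at any $(X'',Q'',p'')\in\mathcal F_t$. Then $N$ times its payoff is
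$$p''\cdot(Q''-X)+n\,p''\cdot(X''-X')\ \le\ p''\cdot(Q''-X)+n\big(W_t(X'')-W_t(X')\big)\ \le\ p\cdot(Q-X).$$
The last expression is $N$ times its payoff without the deviation. ∎

**Remark 3.1.** The first term in (4) is the leaders' total profit, which is the potential used in [10]. The second term corrects it so that maximizers are equilibria of the conventional game. For one round this is the objective of [2]. The new point is that the continuation margins are again supergradients of a concave function, so the construction can be repeated.

## 4 Recovery of the competitive outcome

We return to a single market with nonnegative sales. Throughout this section we assume that, for some constants $B,C>0$,
$$d(p)\le C(1+p)^B\qquad\text{for all }p\ge0. \tag{5}$$
Section 4.1 states the characterization and proves sufficiency. Sections 4.2–4.4 prove necessity.

### 4.1 The characterization

**Theorem 4.1 (Demands with the competitive limit).** Assume (5). Then $d$ has the competitive limit if and only if there is a finite positive measure $\mu$ on $(0,B]$ such that
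$$d(p)=\int p^\beta\,d\mu(\beta)\quad\text{for all }p\ge0,\qquad\text{and}\qquad\sum_{k\ge1}\int(n\beta)^k\,d\mu(\beta)=\infty. \tag{6}$$

If (6) holds, the equilibrium outcome is unique for every $T$ and $g>0$, and its margin solves
$$g=d(p)+N\sum_{k=1}^Tn^{k-1}\theta^kd(p). \tag{7}$$

If (6) fails, there are $p_*,g_*>0$ such that, for every $g>g_*$ and every $T$, some symmetric outcome in $\mathcal O_T(g)$ has margin at least $p_*$.

*Proof of sufficiency.* Suppose $d(p)=\int p^\beta d\mu$, and put
$$S_t=\sum_{k=1}^tn^{k-1}\theta^kd,\qquad G_t=d+NS_t. \tag{8}$$
Since $\theta^kd(p)=\int\beta^kp^\beta d\mu$, each $G_t$ is an increasing homeomorphism of $(0,\infty)$. Also $\theta(d+nS_t)=S_{t+1}\ge S_t$. Lemma 2.2(i) and Theorem 3.1 give uniqueness and (7), by induction.

Finally, $G_T(p)\ge\min\{1,p^B\}\,G_T(1)$. If the series in (6) diverges, then $G_T(p)\to\infty$ for every $p>0$. So the margin tends to zero. ∎

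**Corollary 4.2.** Assume (5).

(i) If $d$ is $C^\infty$ on $[0,\infty)$, it has the competitive limit if and only if it is a polynomial with nonnegative coefficients there.

(ii) If $d$ is Lipschitz on $[0,\infty)$, it has the competitive limit if and only if it is linear there. This covers piecewise linear $d$ with finitely many pieces.

(iii) If $d(p)=p^\beta$ on $[0,\infty)$, it has the competitive limit if and only if $\beta\ge1/(N-1)$.

(iv) For every $N$, every load $g>0$ and every $\varepsilon>0$, there is a smooth convex $d$ with $1\le d'\le1+\varepsilon$ for which some equilibrium margins at the load $g$ stay bounded away from zero for all $T$.

*Proof.* (i) A polynomial with nonnegative coefficients satisfies (6), because $n\beta\ge1$ for its exponents.

Conversely, suppose that the restriction of $\mu$ to $(0,j]$ is carried by integers, as it trivially is for $j=0$. Then $\int_{\beta>j}p^\beta d\mu$ is smooth on $[0,\infty)$ and is $o(p^j)$ as $p\downarrow0$. By Taylor's theorem it is $O(p^{j+1})$, which forces $\mu((j,j+1))=0$. By induction, $\mu$ is carried by the integers in $(0,B]$.

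(ii) Let $p\to0$ and $p\to\infty$ in the bound $\int p^{\beta-1}d\mu\le L$. This shows that $\mu$ is carried by $\{1\}$.

(iii) This is immediate from (6).

(iv) Take any such $d$ that is nonlinear on $[0,\infty)$. By (ii) and Theorem 4.1, the conclusion holds at some load $g_0$. Replace $d(p)$ by $\lambda d(p/\lambda)$, where $\lambda=g/g_0$. This multiplies loads, margins and sales by $\lambda$. ∎

### 4.2 Admissible rules

We will use different continuation equilibria after different histories. This device is familiar from finitely repeated games [3].

Let $P_1,P_2$ be $t$-rules, and let $u>0$ satisfy $P_1(u-)\le P_2(u)$. Their *splice at $u$* equals $P_1$ on $[0,u)$ and $P_2$ on $[u,\infty)$. It is a $t$-rule, and its closed graph lies in $\Gamma_{P_1}\cup\Gamma_{P_2}$.

A rule is *admissible* if it is obtained from the $0$-rule by finitely many successors and splices. Let $\mathcal A_t$ be the union of the sets $\Gamma_P$ over admissible $t$-rules. For $p>0$, put
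$$U_t(p)=\inf\{h:(h,q)\in\mathcal A_t,\ q\ge p\},\qquad V_t(p)=\sup\{h:(h,q)\in\mathcal A_t,\ q\le p\}.$$

Since $\gamma(w)\ge h$, the number $U_t(p)$ is nondecreasing in $t$. Suppose that $g_*=\sup_tU_t(p_*)$ is finite for some $p_*>0$. Then, for each $g>g_*$ and each $T$, some $T$-rule has $P(g)\ge p_*$. This is the last conclusion of Theorem 4.1, and it excludes the competitive limit.

It therefore suffices to derive (6) from the hypothesis
$$U_t(p)\to\infty\quad\text{as }t\to\infty,\quad\text{for every }p>0. \tag{H}$$
We assume (H) for the rest of Section 4.

For $0<q<p$, say that $P$ *omits* $(q,p)$ if no margin in $\Gamma_P$ lies in that interval. It then has a *jump* at a load $u>0$, with $P(u-)\le q$ and $P(u)\ge p$. Its successors omit the same interval. If $P$ is an admissible $t$-rule, then $U_t(p)\le u\le V_t(q)$.

Define
$$f(q)=\sup\big(\{q\}\cup\{p>q:\text{ some admissible rule omits }(q,p)\}\big).$$
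If $p>q$ and $U_t(p)<u<V_t(q)$, then a splice at $u$ omits $(q,p)$. Consequently
$$V_t(q)\le U_t(p)\qquad\text{for all }t\text{ and all }p>f(q). \tag{9}$$

**Lemma 4.1.**

(i) Let $P$ be admissible and $a>0$. Then $(a,z)\in Z_P$ if and only if $z=(h,p)$ maximizes $J(a,\cdot)$ over all of $\Gamma_P$. In that case $h<a$ and $J(a,z)>0$.

(ii) $f(q)\le3Nq$ for all $q>0$.

(iii) Put $K=2^{B+1}N$. Then $V_t(y)=O(K^t)$ for each fixed $y>0$.

*Proof.* (i) Suppose that $w_0=(g,(g,p))\in Z_P$ with $g>0$, so that nobody sells in the added round. We may take $w_0$ to be the greatest point over $a=g$. Let $P'$ be a successor through $w_0$.

By (3), $P'(g)\ge p$. Every $w$ with $\gamma(w)=g$ has $a\le g$, and hence $w\le w_0$. So $P'(g)=p$.

For each $(g',p')\in\Gamma_{P'}$ with $g'<g$, there is $(h',p')\in\Gamma_P$ with $h'\le g'$. Therefore
$$J(g,(g',p'))\le J(g,(h',p'))\le J(g,(g,p)).$$
Thus $w_0\in Z_{P'}$. Repeating the argument gives $U_t(p)\le g$ for all large $t$, contrary to (H). Hence $h<a$ at every point of $Z_P$ with $a>0$.

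Now let $z'=(h',p')\in\Gamma_P$ with $h'\ge a>0$, and choose $(h',z'')\in Z_P$. Then $h''<h'$, so $p''\le p'$. Since $(h',z')\notin Z_P$, we have $J(h',z'')>J(h',z')$. It follows that
$$J(a,z'')-J(a,z')=J(h',z'')-J(h',z')+N(h'-a)(p'-p'')>0 .$$
So no maximizer of $J(a,\cdot)$ over $\Gamma_P$ has $h\ge a$.

Maximizers exist, and the maximum is positive, because $J(a,\cdot)$ is positive for $0<h<a$ and negative for $h>Na/n$. This proves (i).

(ii) Suppose an admissible rule omits $(q,p)$ with $p=3Nq$. By (H), passing to successors gives such a rule $P$ with $t\ge1$ and jump $u\ge3d(p)$. Let $z=(u,p_u)$, where $p_u=P(u)$.

The number $J(u,z)=p_u(u-d(p_u))$ is at least $p(u-d(p_u))$. By Lemma 2.1(iii), it is also at least $p(d(p_u)-d(p))$. Averaging the two bounds gives
$$J(u,z)\ge\tfrac12\,p\,(u-d(p))\ge Nqu\ge J(u,z')\qquad\text{whenever }h'<u.$$
So $(u,z)\in Z_P$, contrary to (i).

(iii) Let $P$ be an admissible $t$-rule, and let $w=(a,z)\in Z_P$ have $\pi(w)\le y$. Put $h'=\min\{g:P(g)\ge2y\}$. Then $h'\le V_t(2y)$. If $a>h'$, inequality (1) gives
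$$2yN(a-h')\le J\big(a,(h',P(h'))\big)\le J(a,z)\le Nya .$$
In all cases $a\le2h'$, so $\gamma(w)\le2NV_t(2y)$. Hence $V_{t+1}(y)\le2NV_t(2y)$, and $V_t(y)\le(2N)^td(2^ty)$. Now use (5). ∎

### 4.3 Propagation of jumps

Fix an admissible rule $P$ and a level $y>0$. Let $w^-$ be the greatest point of $Z_P$ with $\pi\le y$, and let $w^+$ be the infimum of the points with $\pi>y$. We call this pair the *crossing of level $y$*.

By Lemma 3.1(ii), the two points lie over the same $a$, and $a\ge d(y)>0$. Write $w^\pm=(a,(h^\pm,p^\pm))$ and $\gamma^\pm=\gamma(w^\pm)$. No successor of $P$ has a margin in $(y,p^+)$. Together with Lemma 4.1(i), this gives
$$p^-\le y\le p^+\le f(y),\qquad p^-\big(\gamma^--d(p^-)\big)=p^+\big(\gamma^+-d(p^+)\big)>0. \tag{10}$$

**Lemma 4.2 (Crossing estimates).** Let $P$ be admissible.

(i) Suppose $P$ omits $(q,p)$, with jump $u$. The crossing of level $q$ has $p^+\ge p$, $h^-\le u$ and
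$$\gamma^+\le\frac{np^-(u-h^-)}{p-p^-}+C_1,\qquad\text{where } C_1=\frac{f(q)\,d(f(q))}{p-q}.$$

(ii) Suppose $P\le y$ on $[0,v)$. Let $(h_0,p_0)\in\Gamma_P$ satisfy $h_0\le v$, $p_0\le y$ and $p_0<f(y)$. The crossing of level $y$ has
$$\gamma^-\ge\frac{p^+}{p^-}\cdot\frac{np_0(v-h_0)}{f(y)-p_0}.$$

*Proof.* (i) Clearly $p^+\ge p$ and $h^-\le u\le h^+$. Put $p_u=P(u)\in[p,f(q)]$ and $Y=Na-nu\ge\gamma^+$. By Lemma 4.1(i),
$$p^-\big(Y+n(u-h^-)\big)\ge J(a,(h^-,p^-))\ge J(a,(u,p_u))=p_u\big(Y-d(p_u)\big).$$
Hence $(p_u-p^-)Y\le np^-(u-h^-)+p_ud(p_u)$, which gives the bound.

(ii) We have $h^+\ge v$ and $d(p^+)\ge d(p_0)$. So
$$p^+\big(\gamma^+-d(p^+)\big)\ge J(a,(h_0,p_0))\ge p_0\big(\gamma^+-d(p^+)\big)+np_0(v-h_0).$$
By (10), it follows that $(f(y)-p_0)(\gamma^+-d(p^+))\ge np_0(v-h_0)$. Also by (10), $\gamma^-\ge(p^+/p^-)(\gamma^+-d(p^+))$. ∎

At a jump one can pass to a successor through either $w^+$ or $w^-$. The next lemma shows that repeating the two choices separates the resulting jumps exponentially.

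**Lemma 4.3 (Separation).** Let $q<p<f(q)$ and
$$1<r<\eta(q,p):=\frac pq\cdot\frac{p-q}{f(q)-q}.$$
There is $c>0$ such that, for all large $t$, some admissible $t$-rule omits $(q,p)$ and has a jump $u_t$ with $V_t(q)\ge c\,r^tu_t$.

Note that $\eta(q,p)\to f(q)/q$ as $p\uparrow f(q)$.

*Proof.* Write $\eta=\eta(q,p)$. Choose $t_0$ so large that some admissible $t_0$-rule omits $(q,p)$ and
$$\eta\,\big(1-C_1/U_t(p)\big)\ge r\qquad\text{for all }t\ge t_0 .$$
Let $P_{t_0}=Q_{t_0}$ be that rule. We construct admissible $t$-rules $P_t,Q_t$ that omit $(q,p)$ and have jumps $u_t\le v_t$.

Given these, replace $P_t$ on $[0,u_t)$ by $Q_t$. Take the crossing of level $q$ for this splice, and let $(h_0,p_0)$ be its point $(h^-,p^-)$. This point belongs to $\Gamma_{Q_t}$.

Let $P_{t+1}$ be a successor of the splice through $w^+$. By (3) and Lemma 4.2(i),
$$u_{t+1}\le\frac{np_0(u_t-h_0)}{p-p_0}+C_1 .$$
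Let $Q_{t+1}$ be a successor of $Q_t$ through the point $w^-$ of its own crossing of level $q$. That crossing has $p^+/p^-\ge p/q$. By (2) and Lemma 4.2(ii),
$$v_{t+1}\ge\frac pq\cdot\frac{np_0(v_t-h_0)}{f(q)-p_0}.$$
Since $v_t\ge u_t$ and $p_0\le q$,
$$v_t-h_0\ge\frac{v_t}{u_t}(u_t-h_0),\qquad \frac{p-p_0}{f(q)-p_0}\ge\frac{p-q}{f(q)-q}.$$
Combining these inequalities, and using $u_{t+1}\ge U_{t+1}(p)$, we get
$$v_{t+1}\ge\eta\,\frac{v_t}{u_t}\,(u_{t+1}-C_1)\ge r\,\frac{v_t}{u_t}\,u_{t+1}.$$
Therefore $V_t(q)\ge v_t\ge r^{t-t_0}u_t$. ∎

The separation forces a further jump at higher margins.

**Lemma 4.4 (Propagation).** If $q<f(q)<y$, then
$$\frac{f(y)}{f(q)}\ge\min\Big\{1+\frac nK,\ \frac{f(q)}q\Big\}.$$

*Proof.* Suppose not. For $p<f(q)$ close enough to $f(q)$, we have $\eta(q,p)>1$ and $f(y)/p<\min\{1+n/K,\ p/q\}$. So we can choose $A'$ with
$$A:=\frac{np}{f(y)-p}>A'>\max\Big\{K,\ \frac{nq}{p-q}\Big\}.$$
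Choose $\Lambda>1$ with $A(1-1/\Lambda)\ge A'$.

We follow admissible rules $P$ with this property:

(∗) $P$ omits $(q,p)$ with jump $u$, and $P\le y$ on $[0,v)$ for some $v\ge\Lambda u$.

Such a $t_0$-rule exists for every large $t_0$. Indeed, take the rule from Lemma 4.3 and $v=U_{t_0}(y)$, which is at least $V_{t_0}(q)$ by (9). By (H), we may also require
$$\frac{nq}{p-q}\,u+C_1\le A'u\qquad\text{for all }u\ge U_{t_0}(p).$$

Let $P$ be a $t$-rule satisfying (∗), with $t\ge t_0$. Let $P'$ be a successor through the point $w^-$ of the crossing of level $y$. Apply Lemma 4.2(ii) to the point $(u,P(u))$, noting that $p\le P(u)\le f(q)<y$. By (2), $P'\le y$ on $[0,v')$ for some
$$v'\ge A(v-u)\ge A'v .$$
The upper point of the crossing of level $q$ has margin at most $f(q)<y$, so it precedes or equals $w^-$. By (3) and Lemma 4.2(i), the jump of $P'$ over $(q,p)$ satisfies
$$u'\le\frac{nq}{p-q}\,u+C_1\le A'u .$$

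Thus $P'$ again satisfies (∗). Iterating gives $V_t(y)\ge c\,(A')^t$ for some $c>0$. Since $A'>K$, this contradicts Lemma 4.1(iii). ∎

**Proposition 4.3.** Under (5) and (H), no admissible rule omits an interval.

*Proof.* Suppose $f(q_0)>q_0$, and fix $1<r<\min\{1+n/K,\ f(q_0)/q_0\}$.

Given $q_k$ with $f(q_k)/q_k>r$, choose $q_{k+1}>f(q_k)$ close to $f(q_k)$. By Lemma 4.4, we can do this so that $f(q_{k+1})/q_{k+1}>r$.

Apply Lemma 4.3 at $q_{k+1}$, with $p$ close to $f(q_{k+1})$. Since $p>f(q_k)$, inequality (9) gives
$$V_t(q_{k+1})\ge c_kr^tU_t(p)\ge c_kr^tV_t(q_k)$$
for some $c_k>0$ and all large $t$. Lemma 4.3 at $q_0$ also gives $V_t(q_0)\ge1$ for large $t$.

Hence, for each $k$, $V_t(q_k)$ is eventually at least a positive constant times $r^{kt}$. Taking $k$ with $r^k>K$ contradicts Lemma 4.1(iii). ∎

### 4.4 Completion of the proof of Theorem 4.1

Let $P$ be admissible. By Proposition 4.3 it is continuous. The range of $\pi$ on $Z_P$ is closed, by Lemma 3.1(ii), and successors omit no interval. So $\pi$ takes every positive value. Put
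$$G(p)=\min\{g:P(g)=p\},\qquad F(p)=p\,\big(nG(p)+d(p)\big).$$
For $a>0$, Lemma 4.1(i) says that $(a,(h,p))\in Z_P$ exactly when $h=G(p)$ and $p$ maximizes $Nap-F(p)$.

*Convexity.* It follows that $F$ has a supporting line at every $p>0$. So $F$ is convex, and hence continuous on $(0,\infty)$. Then $G$ is continuous there, so $P$ is strictly increasing. This holds for every admissible rule.

*Differentiability.* Suppose $F$ is not differentiable at some $p>0$. Then $Z_P$ contains points $w_1<w_2$ with the same $z$ and different $a$, so $\gamma(w_1)<\gamma(w_2)$. By (2) and (3), a successor through $w_2$ is constant on $[\gamma(w_1),\gamma(w_2))$. We have just excluded this.

Thus $F$ is differentiable, and $Z_P$ has exactly one point with margin $p$. It lies over $a=F'(p)/N$. The successor of $P$ is therefore unique, and its inverse is $F'-nG$.

*The recursion.* Start from the $0$-rule, and write the inverse of its $t$-th successor as $G_t=d+NS_t$. For that rule $F=Np\,(d+nS_t)$. Hence $d+nS_t$ is differentiable on $(0,\infty)$, and the formula $G_{t+1}=F'-nG_t$ becomes
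$$S_0=0,\qquad S_{t+1}=\theta(d+nS_t).$$
Moreover $S_{t+1}\ge S_t$, because $\gamma\ge h$. Taking successive differences shows, by induction, that every $\theta^kd$ exists on $(0,\infty)$ and that
$$n^t\theta^{t+1}d=S_{t+1}-S_t\ge0 .$$

*The representation.* The function $\phi(\tau)=d(e^\tau)$ is therefore smooth, with all derivatives nonnegative. Bernstein's theorem gives $d(p)=\int p^\beta d\mu$ for $p>0$. Since $d(0+)=0$, the measure has no atom at $0$. By (5), it is carried by $(0,B]$.

Finally, $G_t$ is given by (8), and $G_t(1)\ge U_t(1)\to\infty$. So the series in (6) diverges. ∎

## 5 An example: analytic demand at a fixed load

Theorem 4.1 concerns all loads at once. At a given load, the number of leaders matters in a further way. In this section we drop (5) and assume that, for small $p\ge0$, the function $d$ is given by a convergent series
$$d(p)=\sum_{j\ge1}\alpha_jp^j,\qquad\alpha_1>0 .$$
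The case $\alpha_2<0$ includes every demand that is exponential near marginal cost, or has constant elasticity near a positive marginal cost.

**Theorem 5.1 (Analytic demand).**

(i) If $N\ge3$, there is $\bar g>0$ such that, for $0<g<\bar g$, the equilibrium outcome is unique and its margin is $O(2^{-T})$.

(ii) If $N=2$ and $\alpha_2<0$, then for every $g>0$,
$$\inf\{p:(p,s)\in\mathcal O_T(g),\ T\ge1\}>0 .$$
For small $g$, the outcome is unique and is independent of $T$ once $T$ is large.

*Proof.* (i) Choose $\delta>0$, within the range of the series, with $\sum_{j\ge2}|\alpha_j|\delta^{j-1}\le\alpha_1/2$. Since $j\le2^{j-1}$,
$$\theta^kd(p)=\sum_j\alpha_jj^kp^j\ge\alpha_1p/2\qquad\text{for }0<p\le2^{-k}\delta .$$
Define $S_t$ and $G_t$ by (8). On $(0,2^{-t-1}\delta]$, the function $G_t$ is strictly increasing and $S_{t+1}>S_t$. Since $n\ge2$, we also have $G_t(p)\ge2^{t-1}\alpha_1p$ there. Hence
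$$G_t(2^{-t-2}\delta)\ge\bar g:=\alpha_1\delta/8 .$$
Lemma 2.2(i) and Theorem 3.1 now apply inductively. For $0<g<\bar g$ the outcome is unique, and its margin is the solution of $G_T(p)=g$ in $(0,2^{-T-2}\delta)$.

(ii) *Signs of the derivatives.* Write $\theta^kd(p)=p\,\psi_k(2^kp)$, where
$$\psi_k(\tau)=\sum_j\alpha_j\,(j2^{1-j})^k\,\tau^{j-1}.$$
For $j\ge3$ we have $j2^{1-j}\le(3/4)^{j/3}$. So $\psi_k(\tau)\to\alpha_1+\alpha_2\tau$ uniformly on bounded intervals, together with the first derivative.

Put $\tau_*=\alpha_1/|\alpha_2|$. For large $k$, the function $\psi_k$ is strictly decreasing on $[0,3\tau_*]$ and has a zero $\tau_k$ there. Moreover $\tau_k\to\tau_*$ and $\psi_{k+1}(2\tau_k)\to-\alpha_1$.

Let $p_k=2^{-k}\tau_k$. There is $k_0\ge3$ such that, for $k\ge k_0$, we have $p_{k+1}<p_k$ and
$$\theta^kd>0\ \text{ on }(0,p_k),\qquad-\tfrac32\alpha_1p\le\theta^{k+1}d(p)\le0\ \text{ on }[p_{k+1},p_k]. \tag{11}$$
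Choose $0<\rho<p_{k_0}$ so small that $\theta^jd(p)\ge\frac34\alpha_1p$ for $j\le k_0$ and $0<p\le\rho$.

*Small loads.* For $0<p<\rho$, let $k=k(p)$ be the index with $p_{k+1}\le p<p_k$. Define
$$S_t(p)=\sum_{j=1}^{\min\{t,k\}}\theta^jd(p),\qquad G_t=d+2S_t,\qquad t=0,1,\dots,\infty .$$
These functions are continuous, because $\theta^kd(p_k)=0$. They are nondecreasing in $t$. Also
$$\theta^+S_t=\sum_{j=2}^{\min\{t,k\}+1}\theta^jd\ge0 .$$
Indeed, only the term $j=k+1$ can be negative, and by (11) the terms $j=2,3$ compensate for it. So $G_t$ is strictly increasing. Since $S_\infty(p)=O(p\log(1/p))$, we have $G_t(0+)=0$.

If $t<k(p)$, then $S_t$ is smooth near $p$ and $\theta(d+S_t)=S_{t+1}>S_t$. If $t\ge k(p)$, then
$$\theta^+(d+S_t)=S_t+\theta^{k+1}d\le S_t=S_{t+1}.$$
Put $\bar g=d(\rho)$. By Lemma 2.2 and Theorem 3.1, for $0<g<\bar g$ the outcome is unique and its margin solves $G_T(p)=g$. This margin is at least $p_\infty(g):=G_\infty^{-1}(g)>0$, with equality once $T\ge k(p_\infty(g))$.

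*Large loads.* Let $g\ge\bar g$ and $b=\bar g/4$. Consider an equilibrium with margin $p<p_\infty(b)$. The remaining load never lies in $[b,4b)$, and its final value is $d(p)<b$. So some round lowers it from at least $4b$ to some $g'\in(0,b)$.

In that round one leader sells at least $2b-g'/2$. By withholding $b-g'$, it would still sell at least $b$ and would leave the load $b$. It would then earn at least $b\,p_\infty(b)$ in every continuation. Its equilibrium payoff is at most $pg$. Hence $p\ge b\,p_\infty(b)/g$. ∎

## 6 Conclusions

For identical leaders with constant marginal cost, the conventional spot-forward game has a pure equilibrium for any number of rounds, although the leaders' problems need not be convex. On networks with unrestricted trades, such an equilibrium is obtained by maximizing a corrected form of the shared-constraint potential.

The competitive limit is much more special than existence. With nonnegative sales and demand of at most polynomial growth, it holds at all loads exactly for the mixtures of powers in (6). For any other such demand, some equilibrium keeps a positive margin at large loads, however many rounds are added. In a duopoly with analytic demand of negative slope and positive curvature at marginal cost, every equilibrium does so at every load.

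The characterization does not cover unequal costs, buy-backs, uncertainty, or demand of faster than polynomial growth.
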